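# Augmented Lagrangians with constrained subproblems and conditions for generic convergence to local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** Birgin, Haeser, and Ramos proved that feasible limit points of a second-order Augmented Lagrangian method satisfy a weak second-order necessary condition under a second-order constraint qualification. We show that the same method generically delivers local minimizers. Fix twice continuously differentiable data. For almost every linear perturbation of the objective, a limit point is a strict local minimizer with quadratic growth provided that three hypotheses hold: the corresponding multiplier approximations are bounded, the tolerances are $o(\rho^{-1/2})$ in the penalty parameter $\rho$, and the active constraints kept in the subproblems have constant rank. The constraints are not perturbed and need not be semialgebraic, and the penalized ones are subject to no rank condition. None of the three hypotheses can be removed, and the second is sharp. When the kept constraints are affine or have independent active gradients, and the vanishing tolerances are $O(1/\rho)$, the hypotheses hold at every feasible limit point satisfying a local error bound. Under further assumptions, we also treat convergence of the whole sequence and a restarted variant for unperturbed objectives.

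**Keywords** Augmented Lagrangian methods · Nonlinear programming · Local minimizers · Generic properties · Error bounds

## 1 Introduction

Second-order methods for constrained optimization usually test curvature on a subspace, since this only requires an eigenvalue computation. Their convergence theory therefore leads to the weak second-order condition (WSOC): the Hessian of the Lagrangian is positive semidefinite on the orthogonal complement of the active gradients. A limit point may satisfy WSOC and still admit a feasible direction of negative curvature [13]. Even WSOC may be lost when the rank of the active gradients is not constant [14]. In this paper, we ask how often these two failures occur when the constraints are fixed, and possibly very degenerate, while the objective varies.

We consider the Augmented Lagrangian method of Birgin, Haeser, and Ramos [6], which penalizes the upper-level constraints and keeps the lower-level ones in the subproblems. Its feasible limit points satisfy the sequential condition AKKT2 of [5], and hence WSOC under the constraint qualification CCP2. Later work refined this result. A stronger sequential condition was obtained in [16]. The weakest constraint qualification ensuring WSOC for a method of this type was identified in [3], and verifiable sufficient conditions for it appear in [2,3]. In all these results, the conclusion is a necessary optimality condition.

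Our conclusion is local optimality. For almost every linear perturbation of the objective, we prove that a limit point satisfies the strong second-order *sufficient* condition if the multiplier approximations are bounded, the penalty parameters and tolerances satisfy $\rho_k\varepsilon_k^2\to0$, and the active lower-level gradients have constant rank (Theorem 3.2). For boxes, polyhedra, or balls at the lower level, and $\varepsilon_k=O(1/\rho_k)$, the only requirement on a feasible limit point is the local error bound, which is a first-order constraint qualification (Corollary 3.2). This covers points at which no constraint qualification ensures WSOC for the method with arbitrary vanishing tolerances (Sect. 4.1).

Generic optimality conditions go back to Spingarn and Rockafellar [19], who also perturb the right-hand sides of sufficiently smooth constraints. This changes the feasible set and makes the active gradients linearly independent. Fixed constraints were allowed in [18] under a regularity assumption on the set they define, and in [7,11] under semialgebraicity. In the semialgebraic weakly convex setting, proximal methods generically avoid saddle points [9]. Generic strict complementarity for convex and lower-$C^2$ functions was proved in [12]. We use Sard's theorem as in [19]. The additional ingredient is Lebesgue's density theorem, which replaces both the perturbation of the constraints and the stratification of the feasible set. We are not aware of an earlier result of this kind for arbitrary fixed $C^2$ constraints.

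Section 2 recalls the method. Section 3 contains the convergence theory. Section 4 examines the hypotheses by means of examples, and Sect. 5 concludes.

**Notation** The Euclidean and supremum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\mathcal I$ is the identity matrix. Maxima of vectors are taken componentwise. "Null" and "almost every" refer to Lebesgue measure, read in charts on a manifold. The tangent cone to $X$ at $x\in X$ consists of the limits of $(x^j-x)/s_j$ with $x^j\in X$ and $s_j\to0^+$. The letter $C$ denotes positive constants that do not depend on the iteration.

## 2 Augmented Lagrangian framework

For $a\in\mathbb R^n$, consider the problem

$$\text{Minimize } f_a(x)=f(x)+a^Tx\ \text{ subject to } x\in\Omega=\Omega_L\cap\Omega_U, \tag{OP$_a$}$$

where $\Omega_U=\{x\mid H(x)=0,\ G(x)\le0\}$ and $\Omega_L=\{x\mid h(x)=0,\ g(x)\le0\}$. Throughout, $f,H,G,h,g$ are fixed functions of class $C^2$ on $\mathbb R^n$.

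We write $c=(H,G,h,g)$ and $\ell_a(x,y)=f_a(x)+y^Tc(x)$. Derivatives are taken with respect to $x$. The Hessian does not depend on $a$ and is denoted by $\nabla^2\ell$. A vector $y$ is *admissible* if its components associated with inequalities are non-negative. For $x\in\Omega$, let

$$\mathcal A(x)=\{i\mid c_i(x)=0\},\qquad S(x)=\{d\mid \nabla c_i(x)^Td=0,\ i\in\mathcal A(x)\}.$$

A Lagrange multiplier at $x$ is an admissible $y$ that vanishes outside $\mathcal A(x)$ and satisfies $\nabla\ell_a(x,y)=0$. If one exists, $x$ is a KKT point. WSOC holds if $\nabla^2\ell(x,y)$ is positive semidefinite on $S(x)$ for some Lagrange multiplier $y$.

The Augmented Lagrangian is

$$L(x,\bar v,\bar u;\rho)=f_a(x)+\frac\rho2\Big(\|H(x)+\bar v/\rho\|^2+\|\max\{0,G(x)+\bar u/\rho\}\|^2\Big).$$

**Algorithm 2.1** ([6]) Choose $\gamma>1$, $\tau\in[0,1)$, $\rho_1>0$, a compact box $\mathcal B$ of pairs $(\bar v,\bar u)$ with $\bar u\ge0$, and $(\bar v^1,\bar u^1)\in\mathcal B$. For $k=1,2,\dots$:

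*Step 1.* Compute an approximate solution $x^k$ of

$$\text{Minimize } L(x,\bar v^k,\bar u^k;\rho_k)\ \text{ subject to } x\in\Omega_L. \tag{1}$$

*Step 2.* Set

$$W^k=\big(H(x^k),\max\{G(x^k),-\bar u^k/\rho_k\}\big),\qquad (v^k,u^k)=(\bar v^k,\bar u^k)+\rho_kW^k,$$

and choose $(\bar v^{k+1},\bar u^{k+1})\in\mathcal B$.

*Step 3.* Set $\sigma_k=\|W^k\|_\infty$. If $k=1$ or $\sigma_k\le\tau\sigma_{k-1}$, choose $\rho_{k+1}\ge\rho_k$. Otherwise, choose $\rho_{k+1}\ge\gamma\rho_k$.

As in [6], Step 1 must return an $\varepsilon_k$-KKT2 point of (1), where $0\le\varepsilon_k\to0$. This means that there are $\lambda^k$ and $\mu^k\ge0$ such that, with $y^k=(v^k,u^k,\lambda^k,\mu^k)$,

$$\|h(x^k)\|\le\varepsilon_k,\qquad \|\max\{0,g(x^k)\}\|\le\varepsilon_k,\qquad \mu_i^k=0\ \text{ if } g_i(x^k)<-\varepsilon_k, \tag{2}$$

$$\|\nabla\ell_a(x^k,y^k)\|\le\varepsilon_k, \tag{3}$$

$$d^T\nabla^2\ell(x^k,y^k)d+\rho_k\sum_{i\in U_k}\big(\nabla c_i(x^k)^Td\big)^2\ge-\varepsilon_k\|d\|^2\quad\text{for all } d\in S_k. \tag{4}$$

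Here $U_k$ indexes the components of $H$ and the $G_i$ with $\bar u_i^k+\rho_kG_i(x^k)\ge-\varepsilon_k$. The subspace $S_k$ consists of the vectors orthogonal to all $\nabla h_i(x^k)$ and to the $\nabla g_i(x^k)$ with $g_i(x^k)\ge-\varepsilon_k$.

Define the residual $t_k=\varepsilon_k+\sigma_k$. If $u_i^k\neq0$, the corresponding component of $W^k$ equals $G_i(x^k)$. Together with (2), this gives

$$c_i(x^k)\le t_k\ \text{ for all } i,\qquad |c_i(x^k)|\le t_k\ \text{ if $c_i$ is an equality constraint or } y_i^k\ne0. \tag{5}$$

A point $x^*\in\Omega$ is AKKT2 [5] if there are $z^k\to x^*$, admissible vectors $w^k$ vanishing outside $\mathcal A(x^*)$, and scalars $\theta_k\ge0$ and $\delta_k\to0$ such that $\nabla\ell_a(z^k,w^k)\to0$ and

$$\nabla^2\ell(z^k,w^k)+\theta_k\sum_{i\in\mathcal A(x^*)}\nabla c_i(z^k)\nabla c_i(z^k)^T+\delta_k\mathcal I\succeq0.$$

CCP2 is the weakest property of the constraints at $x^*$ under which AKKT2 implies WSOC for every objective [5]. The result to be improved is the following.

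**Theorem 2.1** ([6, Theorem 3.4 and Corollary 3.1]) *A feasible limit point of Algorithm 2.1 is an AKKT2 point of* (OP$_a$). *If it satisfies CCP2, then it satisfies WSOC.*

Finally, the *error bound* holds at $x^*\in\Omega$ if, for $x$ near $x^*$, $\operatorname{dist}(x,\Omega)$ is at most a constant times the largest constraint violation at $x$. This standard constraint qualification persists at nearby feasible points. It is weaker than the Mangasarian–Fromovitz condition (MFCQ).

## 3 Convergence to local minimizers

We begin with a nondegeneracy notion that allows dependent gradients and unbounded sets of multipliers.

**Definition 3.1** A KKT point $x$ of (OP$_a$) is *nondegenerate* if the following hold for every Lagrange multiplier $y$ at $x$:

- (N1) the gradients $\nabla c_i(x)$ with $y_i\ne0$ span $S(x)^\perp$;
- (N2) if $d\in S(x)$ and $\nabla^2\ell(x,y)d\in S(x)^\perp$, then $d=0$;
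- (N3) the tangent cone at $x$ to $\{z\mid c_i(z)=0,\ i\in\mathcal A(x)\}$ is $S(x)$.

Condition (N3) is the Abadie-type assumption used in [1] to derive WSOC at local minimizers.

**Theorem 3.1** *There is a null set $\mathcal Z\subset\mathbb R^n$, depending only on $f$ and $c$, such that for $a\notin\mathcal Z$ every KKT point of* (OP$_a$) *is nondegenerate and distinct KKT points have distinct objective values.*

*Proof* For each index set $B$, let $M_B$ be the set of points at which the functions $c_i$, $i\in B$, vanish and have linearly independent gradients. In particular, $M_\emptyset=\mathbb R^n$. When nonempty, $M_B$ is a $C^2$ submanifold of dimension $n-|B|$. For each index set $J$, define the $C^1$ map

$$\Psi_{B,J}:M_B\times\mathbb R^J\to\mathbb R^n,\qquad \Psi_{B,J}(x,z)=-\nabla f(x)-\sum_{i\in J}z_i\nabla c_i(x),$$

and write $\Psi_B=\Psi_{B,B}$. The domain of $\Psi_B$ has dimension $n$.

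For $A\supseteq B$, let $X_{A,B}=\{x\in M_B\mid c_i(x)=0,\ i\in A\}$, which is closed in $M_B$. Let $D_{A,B}$ be the set of points of $X_{A,B}$ at which its tangent cone is smaller than the tangent space of $M_B$. In a chart, $X_{A,B}$ locally misses an open cone with vertex at such a point, so the point is not a density point of $X_{A,B}$. By Lebesgue's density theorem, $D_{A,B}$ is null in $M_B$. It is empty when $|B|=n$.

The following finitely many sets are therefore null in $\mathbb R^n$:

1. the images of the maps $\Psi_{B,J}$ with $|J|<|B|$, whose domains have dimension less than $n$;
2. the sets $\Psi_B(D_{A,B}\times\mathbb R^B)$, since $C^1$ maps between manifolds of equal dimension take null sets to null sets;
3. the sets of critical values of the maps $\Psi_B$, by Sard's theorem, which only requires class $C^1$ in equal dimensions.

Take $a$ outside these sets, and let $x$ be a KKT point with multiplier $y$. Put $A=\mathcal A(x)$ and $S=S(x)$. Choose $B\subseteq A$ such that the gradients $\nabla c_i(x)$, $i\in B$, form a basis of $S^\perp$. Then $x\in X_{A,B}$ and $S$ is the tangent space of $M_B$ at $x$. Since $\nabla f_a(x)\in S^\perp$, we have $a=\Psi_B(x,z)$ for some $z\in\mathbb R^B$, which we extend by zeros.

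If (N1) failed, $\nabla f_a(x)$ would be a combination of fewer than $|B|$ constraint gradients, and $a$ would belong to a set of the first kind. Since $a$ belongs to no set of the second kind, $x\notin D_{A,B}$. Hence the tangent cone in (N3) contains $S$. The opposite inclusion always holds.

To prove (N2), consider $\psi=(y-z)^Tc$. This function vanishes on $X_{A,B}$, and $\nabla\psi(x)=0$. Every $d\in S$ is tangent to $X_{A,B}$, so Taylor's formula gives $d^T\nabla^2\psi(x)d=0$. By polarization,

$$e^T\nabla^2\ell(x,y)d=e^T\nabla^2\ell(x,z)d\quad\text{for all } d,e\in S. \tag{6}$$

The derivative of $\Psi_B$ at $(x,z)$ is

$$(d,w)\in S\times\mathbb R^B\ \mapsto\ -\nabla^2\ell(x,z)d-\sum_{i\in B}w_i\nabla c_i(x).$$

It is injective because $a$ is a regular value. If $d\in S$ and $\nabla^2\ell(x,y)d\in S^\perp$, then $\nabla^2\ell(x,z)d\in S^\perp$ by (6). Thus $(d,w)$ lies in the kernel of the derivative for some $w$, and $d=0$.

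It remains to separate the objective values. The regular points of the maps $\Psi_B$ are covered by countably many open sets, each mapped diffeomorphically onto an open set $O_j\subseteq\mathbb R^n$. Let $x_j(a)$ be the first component of the corresponding inverse, and put $\varphi_j(a)=f_a(x_j(a))$. Since $\nabla f_a(x_j(a))$ is normal to the manifold in which $x_j$ takes its values, $\nabla\varphi_j(a)=x_j(a)$. Hence each set

$$\{a\in O_i\cap O_j\mid \varphi_i(a)=\varphi_j(a),\ x_i(a)\neq x_j(a)\}$$

is empty or a $C^1$ hypersurface, and so it is null. Let $\mathcal Z$ be the union of these sets and those listed above. For $a\notin\mathcal Z$, every KKT point has the form $x_j(a)$, and the result follows. □

The set $\mathcal Z$ is fixed from now on. We call a KKT point $x$ a *strong local minimizer* if it has two properties. First, for every Lagrange multiplier $y$, the matrix $\nabla^2\ell(x,y)$ is positive definite on

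$$\{d\mid\nabla c_i(x)^Td=0\text{ whenever } y_i\neq0\}. \tag{7}$$

Second, there is $\alpha>0$ such that $f_a(z)\ge f_a(x)+\alpha\|z-x\|^2$ for all $z\in\Omega$ near $x$. The subspace (7) contains the whole critical cone.

**Corollary 3.1** *Let $a\notin\mathcal Z$ and let $x$ be a KKT point of* (OP$_a$). *The following are equivalent: $x$ satisfies WSOC; $x$ is a local minimizer; $x$ is a strong local minimizer.*

*Proof* By (N1), the subspace (7) equals $S(x)$ for every multiplier $y$. By (N2), $\nabla^2\ell(x,y)$ is positive definite on $S(x)$ whenever it is positive semidefinite there. Thus WSOC implies positive definiteness on the critical cone. This is the classical second-order sufficient condition, which gives quadratic growth without any constraint qualification [8].

Now let $x$ be a local minimizer, $y$ any multiplier, and $d\in S(x)$. By (N3), there are $x^j\to x$ and $s_j\to0^+$ such that $(x^j-x)/s_j\to d$ and $c_i(x^j)=0$ for $i\in\mathcal A(x)$. For large $j$, the point $x^j$ is feasible, and

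$$0\le f_a(x^j)-f_a(x)=\ell_a(x^j,y)-\ell_a(x,y)=\tfrac12s_j^2\,d^T\nabla^2\ell(x,y)d+o(s_j^2).$$

So WSOC holds with every multiplier, and $x$ is a strong local minimizer by the first paragraph. Finally, a strong local minimizer clearly satisfies WSOC. □

To obtain WSOC without CCP2, we must show that the penalty term in (4) cannot hide negative curvature. The importance of controlling such terms was pointed out in [14]. We control them through the next estimate, a variant of the error bound for noncritical multipliers [15].

**Lemma 3.1** *Let $a\notin\mathcal Z$ and $x^k\to x^*\in\Omega$. Let $\{y^k\}$ be bounded and admissible, and let $0\le t_k\to0$. Assume that $\|\nabla\ell_a(x^k,y^k)\|\le t_k$, and that $|c_i(x^k)|\le t_k$ whenever $y_i^k\ne0$. Then every limit point of $\{y^k\}$ is a Lagrange multiplier at $x^*$, and $\|x^k-x^*\|\le Ct_k$ for large $k$.*

*Proof* For large $k$, the vector $y^k$ vanishes outside $\mathcal A(x^*)$. Taking limits proves the first assertion. In particular, $x^*$ is a nondegenerate KKT point.

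Suppose that the estimate fails. Along a subsequence, we then have $s_k=\|x^k-x^*\|>0$, $t_k/s_k\to0$, $y^k\to y^*$, and $(x^k-x^*)/s_k\to d$ with $\|d\|=1$. If $y_i^*\ne0$, then $c_i(x^*)=0$ and $|c_i(x^k)|\le t_k$ for large $k$. Dividing by $s_k$ gives $\nabla c_i(x^*)^Td=0$. By (N1), $d\in S(x^*)$.

Let $e\in S(x^*)$. Since $\nabla f_a(x^*)\in S(x^*)^\perp$, we have $e^T\nabla\ell_a(x^*,y^k)=0$ for large $k$. Therefore

$$\big|e^T\big(\nabla\ell_a(x^k,y^k)-\nabla\ell_a(x^*,y^k)\big)\big|\le t_k\|e\|.$$

Dividing by $s_k$ and taking limits gives $e^T\nabla^2\ell(x^*,y^*)d=0$. This contradicts (N2). □

We can now state the main result. Its exceptional set is the same for all initial points, parameters, and subproblem solvers.

**Theorem 3.2** *Let $a\notin\mathcal Z$, let $\{x^k\}$ be generated by Algorithm 2.1, and let $x^k\to x^*$ along an infinite index set $\mathcal K$. Assume that*

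- (A1) *$\{y^k\}_{k\in\mathcal K}$ is bounded;*
- (A2) *$\rho_k\varepsilon_k^2\to0$;*
- (A3) *the gradients of the lower-level constraints that vanish at $x^*$ form a matrix of constant rank near $x^*$.*

*Then $x^*$ is feasible and is a strong local minimizer of* (OP$_a$). *Moreover, $\|x^k-x^*\|\le C(\varepsilon_k+\sigma_k)$ for large $k\in\mathcal K$.*

*If, instead of* (A1)–(A3), *$x^*$ is feasible and satisfies CCP2, then it is also a strong local minimizer.*

*Proof* The last statement follows from Theorem 2.1 and Corollary 3.1. Assume (A1)–(A3), and take all limits along $\mathcal K$.

By Step 2 and (A1), $\rho_k\sigma_k$ is bounded. If $\rho_k\to\infty$, this gives $\sigma_k\to0$. If $\{\rho_k\}$ is bounded, the test at Step 3 holds for all large $k$, and again $\sigma_k\to0$. In both cases,

$$\sigma_k\to0\quad\text{and}\quad\rho_k\sigma_k^2\to0. \tag{8}$$

By (5), $x^*$ is feasible. By (3) and (5), Lemma 3.1 applies and gives $s_k:=\|x^k-x^*\|\le Ct_k$. Combining this with (8) and (A2), we obtain

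$$\rho_ks_k^2\to0. \tag{9}$$

Passing to a subsequence, we may assume that $y^k$ converges to a Lagrange multiplier $y^*$.

Fix $d\in S(x^*)$. Let $R(x)$ be the matrix whose rows are the gradients in (A3). Since its rank is constant, its pseudoinverse $R(x)^\dagger$ is bounded near $x^*$. Define

$$d^k=d-R(x^k)^\dagger R(x^k)d.$$

Then $R(x^k)d^k=0$. For large $k$, every $g_i$ with $g_i(x^k)\ge-\varepsilon_k$ vanishes at $x^*$, so $d^k\in S_k$. Since $R(x^*)d=0$, we also have $\|d^k-d\|\le Cs_k$. Consequently,

$$|\nabla c_i(x^k)^Td^k|\le Cs_k\quad\text{for all } i\in\mathcal A(x^*). \tag{10}$$

If $G_i$ is indexed by $U_k$, then

$$G_i(x^k)\ge\max\{G_i(x^k),-\bar u_i^k/\rho_k\}-\varepsilon_k/\rho_k\ge-\sigma_k-\varepsilon_k/\rho_k.$$

Hence $U_k\subseteq\mathcal A(x^*)$ for large $k$. Inserting $d^k$ in (4) and using (10), we get

$$(d^k)^T\nabla^2\ell(x^k,y^k)d^k\ge-\varepsilon_k\|d^k\|^2-C\rho_ks_k^2.$$

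By (9), $d^T\nabla^2\ell(x^*,y^*)d\ge0$. Thus WSOC holds, and Corollary 3.1 completes the proof. □

We next replace (A1) by a condition on the problem. Call the lower-level constraints *simple* at $x^*$ if they are all affine, or if those that vanish at $x^*$ have linearly independent gradients there.

In the affine case, we agree to choose $(\lambda^k,\mu^k)$ so that its nonzero components correspond to independent gradients. Carathéodory's lemma allows this without changing the combination of gradients, reversing signs, or enlarging the support. Thus the iterates and (2)–(4) are unaffected.

The connection between the error bound and bounded multiplier approximations is due to [4]. We include a proof that covers inexactly satisfied lower-level constraints.

**Corollary 3.2** *Let $a\notin\mathcal Z$, and run Algorithm 2.1 with $\{\rho_k\varepsilon_k\}$ bounded. Let $x^*$ be a feasible limit point at which the error bound holds and the lower-level constraints are simple. Then* (A1)–(A3) *hold along every subsequence converging to $x^*$, and $x^*$ is a strong local minimizer of* (OP$_a$).

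*Proof* Conditions (A2) and (A3) are immediate. Consider large indices in a subsequence converging to $x^*$, and put $b_k=1+\rho_k\sigma_k$. Step 2 gives $\|(v^k,u^k)\|\le Cb_k$. By (3) and simplicity, $\|y^k\|\le Cb_k$. It suffices to bound $b_k$.

Let $z^k$ be a point of $\Omega$ nearest to $x^k$, and put $\delta_k=\|x^k-z^k\|$. Then $\delta_k\to0$. The error bound and (5) give $\rho_k\delta_k\le C\rho_kt_k\le Cb_k$. We have $(y^k)^Tc(z^k)\le0$, and $\sum_iy_i^k\nabla c_i(x^k)$ is bounded by (3). Taylor's formula therefore yields

$$(y^k)^Tc(x^k)\le C\delta_k+Cb_k\delta_k^2.$$

The upper-level part of the left-hand side equals $(v^k,u^k)^TW^k$, which is at least $\rho_k\sigma_k^2-C\sigma_k$. By (2), the lower-level part is at least $-Cb_k\varepsilon_k$. Multiplying by $\rho_k$, we obtain

$$(b_k-1)^2\le Cb_k+C\delta_kb_k^2.$$

Since $\delta_k\to0$, the sequence $\{b_k\}$ is bounded. □

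If the subproblem solver does not worsen the previous iterate, a bounded primal-dual sequence has only one primal limit point.

**Theorem 3.3** *Let $a\notin\mathcal Z$. Assume that the sequences $\{x^k\}$, $\{y^k\}$, and $\{\rho_{k+1}/\rho_k\}$ of Algorithm 2.1 are bounded, and that*

$$L(x^k,\bar v^k,\bar u^k;\rho_k)\le L(x^{k-1},\bar v^k,\bar u^k;\rho_k)+\varepsilon_k\quad\text{for } k\ge2. \tag{11}$$

*Then $\{x^k\}$ converges to a KKT point $x^*$. If* (A2) *and* (A3) *hold, $x^*$ is a strong local minimizer.*

*Proof* The argument for (8) now applies to the whole sequence. By (5) and Lemma 3.1, the compact set $X$ of limit points consists of KKT points, each with a multiplier of norm at most $\sup_k\|y^k\|$. Apply Lemma 3.1, with zero residuals, to any convergent sequence in $X$. It shows that the sequence is eventually constant. Hence $X$ is finite, and $f_a$ is injective on $X$ by Theorem 3.1.

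Put $W=(H(x),\max\{G(x),-\bar u^k/\rho_k\})$. Up to a term independent of $x$, the function in (11) equals

$$f_a(x)+(\bar v^k,\bar u^k)^TW+\tfrac{\rho_k}{2}\|W\|^2.$$

At $x^k$, this is at least $f_a(x^k)-C\sigma_k$. At $x^{k-1}$, the components with $G_i(x^{k-1})<0$ contribute non-positive amounts, and the other components of $W$ are bounded in absolute value by $\sigma_{k-1}$. So the value there is at most $f_a(x^{k-1})+C\sigma_{k-1}+C\rho_k\sigma_{k-1}^2$. By (8), (11), and the bound on $\rho_k/\rho_{k-1}$,

$$f_a(x^k)\le f_a(x^{k-1})+o(1).$$

Let $p^k$ be a point of $X$ nearest to $x^k$. Then $\|x^k-p^k\|\to0$. Since $f_a(X)$ is finite, $f_a(p^k)$ is eventually non-increasing, hence eventually constant. By injectivity, so is $p^k$. The last statement follows from Theorem 3.2. □

The exceptional set cannot be removed from Theorem 3.2, as $f(x)=x^3$ with $a=0$ shows. However, vanishing perturbations give a result for the unperturbed problem even when $0\in\mathcal Z$. For this we need a stopping test, which again only involves eigenvalues.

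**Algorithm 3.1** For $j=1,2,\dots$, draw $a^j$ uniformly from the ball $\|a\|\le1/j$. Apply Algorithm 2.1 to (OP$_{a^j}$), with $\varepsilon_k>0$ and $\{\rho_k\varepsilon_k\}$ bounded. Stop this run and set $z^j=x^k$ as soon as $(x,y,t)=(x^k,y^k,t_k)$ satisfies $t\le1/j$, $\|y\|\le t^{-1/10}$, and

$$\nabla^2\ell(x,y)+t^{-1/10}\sum_{i\in J}\nabla c_i(x)\nabla c_i(x)^T\succeq t^{1/10}\mathcal I,\qquad J=\{i\mid |y_i|\ge t^{1/10}\}. \tag{12}$$

**Theorem 3.4** *Assume that $f$ and $c$ have locally Lipschitz second derivatives. With probability one, Algorithm 3.1 has the following properties.*

1. *A run that never stops has no feasible limit point at which the error bound holds and the lower-level constraints are simple.*
2. *If all runs stop, every limit point $z^*$ of $\{z^j\}$ is a feasible AKKT2 point of* (OP$_0$). *If the error bound holds at $z^*$, then, for all large $j$ in a subsequence converging to $z^*$, problem* (OP$_{a^j}$) *has a strong local minimizer within distance $j^{-1/3}$ of $z^j$.*

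*Proof* With probability one, no $a^j$ belongs to $\mathcal Z$.

Suppose that an infinite run has a limit point $x^*$ of the kind described in item 1. By Corollary 3.2, $x^*$ is a strong local minimizer, and $(x^k,y^k,t_k)\to(x^*,y^*,0)$ along a subsequence, where $y^*$ is a multiplier. Since $\nabla^2\ell(x^*,y^*)$ is positive definite on (7), it becomes positive definite on $\mathbb R^n$ after adding a sufficiently large multiple of $\sum_{y_i^*\neq0}\nabla c_i(x^*)\nabla c_i(x^*)^T$ [10]. Along the subsequence, $J$ eventually contains the support of $y^*$. The stopping test is then eventually satisfied, a contradiction.

In item 2, feasibility and AKKT2 follow directly from (3), (5), (12), and $a^j\to0$. Assume that the error bound holds at $z^*$, and take a large $j$ in a subsequence converging to $z^*$. Write $a=a^j$, let $(x,y,t)$ be the accepted triple, and put $r=t^{1/3}$. The constants below do not depend on $j$.

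Let $w\in\Omega$ with $\|w-x\|=r$. Put $d=w-x$ and $b=\sum_{i\in J}|c_i(w)|$. For $i\in J$, we have $|\nabla c_i(x)^Td|\le Cr$ and, by (5), $|\nabla c_i(x)^Td|\le|c_i(w)|+Cr^2$. Multiplying these bounds and using (12), we get

$$d^T\nabla^2\ell(x,y)d\ge t^{1/10}r^2-Ct^{-1/10}(rb+r^3).$$

By (3) and the Lipschitz assumption,

$$\ell_a(w,y)-\ell_a(x,y)\ge-tr+\tfrac12d^T\nabla^2\ell(x,y)d-Ct^{-1/10}r^3.$$

Moreover, $-y^Tc(w)\ge t^{1/10}b$ by feasibility of $w$, and $|y^Tc(x)|\le Ct^{9/10}$ by (5). Combining these estimates gives, for large $j$,

$$f_a(w)-f_a(x)\ge\tfrac12t^{23/30}+\big(t^{3/30}-Ct^{7/30}\big)b-Ct^{27/30}\ge\tfrac14t^{23/30}.$$

On the other hand, the error bound provides $w^0\in\Omega$ with $\|w^0-x\|\le Ct<r$, so that $f_a(w^0)\le f_a(x)+Ct$. Hence the minimum of $f_a$ over $\{w\in\Omega\mid\|w-x\|\le r\}$ is attained in the open ball, at a local minimizer of (OP$_a$). The error bound holds at this point, so it is a KKT point. By Corollary 3.1, it is a strong local minimizer. □

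Under the error bound, $z^*$ is thus a limit of exact local minimizers of vanishing linear perturbations of $f$ over the original feasible set. This does not follow from second-order necessary conditions. For $f(x)=-x^4$ on $[-1,1]$, the origin satisfies AKKT2 and WSOC, but no $f_a$ has a local minimizer in $(-1,1)$. We do not claim that $z^*$ itself is a local minimizer of (OP$_0$).

## 4 Discussion and illustrative examples

In each example below, a failure occurs for a set of perturbations of positive measure, so it cannot be absorbed into $\mathcal Z$. We assume that $0\in\mathcal B$ and take $(\bar v^k,\bar u^k)=0$ for all $k$.

### 4.1 Going beyond second-order constraint qualifications

Let $K\subset[0,1]$ be a Cantor set of positive measure. In its $j$th bounded gap, place a smooth compactly supported function that has a simple zero and $C^j$ norm at most $2^{-j}$. The sum $\psi$ of these functions is smooth and vanishes on $K$ together with all its derivatives. Every point of $K$ is a limit of simple zeros of $\psi$. Consider

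$$f(x)=x_2-\tfrac12x_1^2,\qquad G(x)=\big(\psi(x_1)-x_2,\ -\psi(x_1)-x_2\big),$$

with no other constraints. MFCQ holds at every feasible point. For $a_1\in K$ and $a_2>-1$, the point $x^*=(a_1,0)$ is a KKT point that violates WSOC in the direction $(1,0)$.

Let $\rho_{k+1}=\gamma\rho_k$. Choose simple zeros $s_k\to a_1$, repeating terms if necessary, such that $2\rho_k\psi'(s_k)^2\ge1$ for large $k$. At $x^k=(s_k,-(1+a_2)/(2\rho_k))$, we have

$$\nabla L=(a_1-s_k,\,0),\qquad \nabla^2L=\operatorname{diag}\big(2\rho_k\psi'(s_k)^2-1,\ 2\rho_k\big).$$

This is a run of Algorithm 2.1, with $\varepsilon_k=|a_1-s_k|$ for large $k$ and $\varepsilon_k=1$ initially. It converges to $x^*$.

Consequently, any constraint qualification that ensures WSOC for Algorithm 2.1 with arbitrary $\varepsilon_k\to0$ fails on all of $K\times\{0\}$. This includes CCP2. These points are not exceptional: for the objective $x_2+x_1^2/2+a^Tx$, the global minimizer is one of them whenever $-a_1\in K$ and $a_2>-1$. In contrast, the hypotheses of Corollary 3.2 on the constraints hold at every feasible point.

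### 4.2 Choosing the tolerances and the lower-level constraints

Condition (A2) is sharp. Take any non-decreasing $\{\rho_k\}$ and any $\varepsilon_k\to0$ for which it fails. Choose $\beta>0$ such that $\rho_k\varepsilon_k^2\ge2\beta$ on an infinite index set $\mathcal K$. Consider

$$f(x)=\beta\cos x_3,\qquad h(x)=(x_1,x_2),\qquad H(x)=x_1x_3+x_2.$$

The feasible set is the $x_3$-axis, the error bound holds, and the lower-level constraints are linear. For $a$ in the open set $|a_3|<\beta\sin1$, write $a_3=\beta\sin s$ with $|s|<1$. Put $\eta_k=\varepsilon_k/\sqrt2$ and

$$x^k=(\eta_k,-s\eta_k,s)\ \text{ for } k\in\mathcal K,\qquad x^k=(0,0,\pi-s)\ \text{ otherwise.}$$

Then $H(x^k)=0$, so Step 3 allows the prescribed penalty parameters. Conditions (2) and (3) hold with $\lambda^k=-(a_1,a_2)$. The subspace $S_k$ is the $x_3$-axis. For $d=(0,0,1)$, the left-hand side of (4) is $\rho_k\eta_k^2-\beta\cos s\ge0$ if $k\in\mathcal K$, and $\beta\cos s>0$ otherwise. Thus we have a run satisfying (A1) and (A3). Its limit point $(0,0,s)$ is a strict local *maximizer* of $f_a$ on $\Omega$.

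Now move $H$ to the lower level and keep $\rho_k$ constant. For any positive tolerances, the three gradients are independent at $(\eta_k,-s\eta_k,s)$. Then $S_k=\{0\}$, and these points are accepted for all $k$. Conditions (A1) and (A2) hold, so (A3) cannot be dropped. This suggests penalizing the constraints whose rank is in doubt.

### 4.3 Dealing with unbounded multipliers

Let $f=0$ and $H(x)=(x_1x_2,x_2^3)$, with no other constraints. The feasible set is the $x_1$-axis. Take $a_1\ne0$ and $a_2<0$.

For fixed $x_2>0$, the function $L$ is minimized at $x_1=-a_1/(\rho x_2^2)$. With $x_2=\rho^{-1/5}\xi$, the minimum value is

$$\rho^{-1/5}\Big(a_2\xi+\tfrac12\xi^6-\rho^{-2/5}\frac{a_1^2}{2\xi^2}\Big).$$

For large $\rho$, this function of $\xi$ has a local minimizer that tends to $(-a_2/3)^{1/5}$. The corresponding local minimizers of $L$ satisfy $x_1=O(\rho^{-3/5})$ and $x_2=O(\rho^{-1/5})$.

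With $\rho_1$ large and $\rho_{k+1}=\gamma\rho_k$, we obtain a run with $\varepsilon_k=0$ that converges to the origin. The origin is feasible, but it is not a local minimizer because $a_1\neq0$. Conditions (A2) and (A3) hold, so (A1) cannot be dropped.

## 5 Conclusions

For fixed $C^2$ data and almost every linear perturbation of the objective, WSOC characterizes the local minimizers among the KKT points. For these objectives, limit points of the method of [6] are strong local minimizers when the multiplier approximations are bounded, $\rho_k\varepsilon_k^2\to0$, and the active lower-level gradients have constant rank. The method itself is unchanged, and no curvature test on a cone is needed.

The results are asymptotic. They give no bound on the work needed to approach a local minimizer, so they do not conflict with the hardness of checking local optimality [17]. Infeasible limit points also remain possible, and they are still described by [6, Theorem 3.3]. A natural next question is which classes of constraints admit a quantitative version of Theorem 3.1 that would bound the length of the runs in Algorithm 3.1.

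## References

1. Andreani, R., Behling, R., Haeser, G., Silva, P.J.S.: On second order optimality conditions for nonlinear optimization. Optim. Methods Softw. **32**, 22–38 (2017)
2. Andreani, R., Haeser, G., da Rosa, M., Silveira, T.P.: Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373 (2026)
3. Andreani, R., Haeser, G., Prado, R.W., Schuverdt, M.L., Secchin, L.D.: Global convergence of a second-order augmented Lagrangian method under an error bound condition. Optimization Online (2024, revised 2025)
4. Andreani, R., Haeser, G., Prado, R.W., Secchin, L.D.: Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online (2025, revised 2026)
5. Andreani, R., Haeser, G., Ramos, A., Silva, P.J.S.: A second-order sequential optimality condition associated to the convergence of optimization algorithms. IMA J. Numer. Anal. **37**, 1902–1929 (2017)
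6. Birgin, E.G., Haeser, G., Ramos, A.: Augmented Lagrangians with constrained subproblems and convergence to second-order stationary points. Comput. Optim. Appl. **69**, 51–75 (2018)
7. Bolte, J., Daniilidis, A., Lewis, A.S.: Generic optimality conditions for semialgebraic convex programs. Math. Oper. Res. **36**, 55–70 (2011)
8. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
9. Davis, D., Drusvyatskiy, D.: Proximal methods avoid active strict saddles of weakly convex functions. Found. Comput. Math. **22**, 561–606 (2022)
10. Debreu, G.: Definite and semidefinite quadratic forms. Econometrica **20**, 295–300 (1952)
11. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. **26**, 513–534 (2016)
12. Drusvyatskiy, D., Lewis, A.S.: Generic nondegeneracy in convex optimization. Proc. Am. Math. Soc. **139**, 2519–2527 (2011)
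13. Gould, N.I.M., Toint, Ph.L.: A note on the convergence of barrier algorithms to second-order necessary points. Math. Program. **85**, 433–438 (1999)
14. Haeser, G.: Some theoretical limitations of second-order algorithms for smooth constrained optimization. Oper. Res. Lett. **46**, 295–299 (2018)
15. Izmailov, A.F., Solodov, M.V.: Newton-Type Methods for Optimization and Variational Problems. Springer, Cham (2014)
16. Li, H., Yamakawa, Y., Fukuda, E.H., Yamashita, N.: A strong second-order sequential optimality condition for nonlinear programming problems. arXiv:2503.01430 (2025)
17. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Program. **39**, 117–129 (1987)
18. Spingarn, J.E.: On optimality conditions for structured families of nonlinear programming problems. Math. Program. **22**, 82–92 (1982)
19. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
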